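# THE PRICE OF CONFIDENCE IN COT: TIGHT ERROR REDUCTION BOUNDS FOR CONSTANT-PRECISION TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformer that samples its chain of thought (CoT) can be made more reliable by running it several times and voting. Reaching error $\varepsilon$ in this way multiplies the number of steps by $O(\log(1/\varepsilon))$. For transformers of constant depth, constant precision and polynomial embedding size, this cost can be avoided when the chain has $O(\log n)$ steps. We show that it becomes unavoidable immediately beyond that length. For every $T$ with $T=\omega(\log n)$ and $T=o(n^{1/5})$, we construct a language whose optimal number of steps at error $\varepsilon\in[0,1/3]$ is
$$\Theta\big(\min\{T\log(1/\varepsilon),\ n^{1/5}\}\big).$$
The lower bound is unconditional, needs no promise on the inputs, and applies to nonuniform transformers and to expected length. Its constant depends on the architecture but not on $\varepsilon$. Hence, in this range of $T$, the known closure of probabilistic CoT classes under reduction to constant error extends to no vanishing error. For the same language, we also determine the trade-off between steps, error and up to $O(\log n)$ sampled bits.

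## 1 INTRODUCTION

Language models solve harder problems when they write intermediate steps before answering (Wei et al., 2022). These steps are usually sampled, so the answer is a random variable. The standard way to make it dependable is to generate several chains and take a vote (Wang et al., 2023). Every additional bit of confidence then costs a constant number of complete chains. Since each forward pass performs a great deal of parallel work, one might hope to share most of this cost between the chains.

Anonymous (2027) provides a setting in which this hope can be tested. That paper adds sampling to the constant-depth, constant-precision model of Li et al. (2024), and defines the bounded-error classes $\mathsf{BPCoT}[T,d]$ for $T$ steps and embedding size $d$. Its Proposition 3.3 uses voting to show that every constant error below $1/2$ gives the same class. Its Theorem 4.2 shows that $\mathsf{BPCoT}[\log n,\mathsf{poly}(n)]\subseteq\mathsf{AC}^0$. At logarithmic length, voting is therefore far from optimal: a wider transformer eliminates the error in a single step. The paper also asks whether sampling can ever save substantially many steps.

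We determine how far these two results can be improved. Let $T$ be any superlogarithmic budget with $T=o(n^{1/5})$. We construct a language that takes $O(T)$ steps at constant error and $\Theta(T\log(1/\varepsilon))$ steps at error $\varepsilon$, until the cost reaches the $\Theta(n^{1/5})$ steps needed by deterministic decoding. Both bounds concern constant-depth, constant-precision transformers of polynomial embedding size. Thus no general method improves on repetition by more than a constant factor in this range, even with adaptive stopping. At $\varepsilon=0$ we obtain, for example, a language that takes $O(\log n\log\log n)$ steps with sampling and $\Omega(n^{1/5})$ steps without it.

The input consists of many chains of table lookups. In a positive instance, most chains lead to secret shares of a certificate, and the certificate allows a single forward pass to verify that most chains lead to it. Following a random chain therefore works with constant probability. For the lower bound, we show that a transcript of $t$ tokens constrains only $O(1+t/\log n)$ lookups beyond the first few of each chain. With probability $2^{-O(1+t/T)}$, a randomly planted certificate avoids all of them.

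**Related work** The sensitivity bound of Anonymous (2027), which extends Chen et al. (2026), depends on the error only through a factor $1-2\varepsilon$. It cannot distinguish small error from constant error. Mirtaheri et al. (2025) compare one long chain with many short ones, and Xu & Sato (2026) obtain advantages of sampling for approximate counting under a complexity assumption. Le et al. (2026) prove a step hierarchy for deterministic log-precision transformers with at least linearly many steps. Short CoT is also related to the compression games of Chattopadhyay & Santhanam (2012) and Oliveira & Santhanam (2015).

The closest result we know concerns decision trees: Blais & Brody (2019) construct a total function for which error reduction costs a factor $\Omega(\log(1/\varepsilon))$. In that model, randomness saves at most a polynomial on total functions (Nisan, 1991), so the cost stops growing at $\mathsf{poly}(T)$. Here each step can inspect the whole input, and the cost keeps growing until $n^{1/5}$ even when $T$ is barely superlogarithmic.

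We use three earlier ideas. Storing a certificate at an address that is hard to compute is the cheat sheet idea of Aaronson et al. (2016). Planting a structure and tracking the part of it on which each gate depends follows Rossman (2008; 2014) and Amano (2010). Our addresses come from triangular totally nonsingular matrices, which Pudlák (2016) used for tree codes.

## 2 NOTATION AND PRELIMINARIES

Logarithms are in base 2, and $\log(1/0)=\infty$. We write $[k]=\{1,\dots,k\}$ and $(p,p']=\{p+1,\dots,p'\}$. Throughout, $N=n^{1/5}$ and $n$ is sufficiently large.

### 2.1 TRANSFORMERS

**Model** We use the model of Anonymous (2027, Appendices A and B). A transformer has token and position embeddings, causal softmax attention and ReLU feed-forward layers. Every operation is rounded to a fixed floating-point format $\mathbb F_{e,s}$. Tokens are appended, by sampling or by argmax, until $q_{accept}$ or $q_{reject}$ appears. There is one transformer for each input length $n$.

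An **architecture** fixes the depth, the number format, the alphabet $\Sigma$ and a polynomial bound on the embedding size. The weights remain arbitrary.

**From transformers to circuits** The next-token distribution is computable in $\mathsf{AC}^0$ (Li et al., 2024, Theorem 3.1), and can be sampled in $\mathsf{AC}^0$ from a seed of $O(1)$ bits (Anonymous, 2027, Lemma 4.1). Checking all the steps of a transcript in parallel gives the following.

**Fact 2.1.** Fix the seeds and a string $\tau$ of at most $n$ tokens. The inputs on which a transformer prints $\tau$ are recognized by a circuit of constant depth and polynomial size. These bounds depend only on the architecture.

**From circuits to transformers** We also need a converse, a form of the circuit simulations of Li et al. (2024).

**Lemma 2.1.** Suppose that a procedure prints $t\le\mathsf{poly}(n)$ bits and then a decision. Suppose that each step is either a fair coin or a function of the tape, computed by circuits with a common constant depth bound and polynomial size bound. Then transformers of a fixed architecture simulate the procedure exactly in $t+1$ steps.

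*Proof Sketch.* One attention layer copies the tape into the last position, and feed-forward layers evaluate the circuits there. Appendix A gives the construction. □

### 2.2 BOOLEAN CIRCUITS

Circuits have AND and OR gates of unbounded fan-in, with negations only on the inputs. Table lookup, equality of strings and parity of polylogarithmically many bits are in $\mathsf{AC}^0$.

**Fact 2.2** (Approximate majority; Ajtai, 1983; Viola, 2009)**.** For constants $0<\alpha<\alpha'<1$, there are uniform $\mathsf{AC}^0$ circuits that output 0 when the fraction of ones is at most $\alpha$, and 1 when it is at least $\alpha'$.

A **$q$-random restriction** leaves each variable free with probability $q$ and otherwise fixes it to a uniform bit, independently. We use the following form of the switching lemma.

**Fact 2.3** (Criticality; Rossman, 2019; Harsha et al., 2023)**.** For circuits of a given constant depth and polynomial size, there is $\kappa=(\log n)^{O(1)}$ with the following property. For all $q$ and $i$, the function obtained by a $q$-random restriction has decision tree depth at least $i$ with probability at most $(q\kappa)^i$.

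## 3 COMPLEXITY CLASSES WITH PRESCRIBED ERROR

**Definition 3.1.** For $\varepsilon=\varepsilon(n)$, the class $\mathsf{BPCoT}_\varepsilon[T,d]$ contains the languages decided with error at most $\varepsilon$ on every input by constant-depth, constant-precision probabilistic transformers with $O(T)$ steps and embedding size $O(d)$. Without the subscript, the error must be below $1/3$. The class $\mathsf{CoT}[T,d]$ is the counterpart for argmax decoding.

Repetition gives the following benchmark.

**Proposition 3.1.** If $0<\varepsilon\le1/3$ and $T\log(1/\varepsilon)\le\mathsf{poly}(n)$, then
$$\mathsf{BPCoT}[T,\mathsf{poly}(n)]\subseteq\mathsf{BPCoT}_\varepsilon[T\log(1/\varepsilon),\mathsf{poly}(n)].$$

*Proof.* Print the seeds and tokens of $O(\log(1/\varepsilon))$ independent runs. Except with probability $\varepsilon$, at least $3/5$ of them are correct. Fact 2.2 recovers the answer, and Lemma 2.1 turns this procedure into a transformer. □

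Our main result matches this bound.

**Theorem 3.1.** *Let $T=\omega(\log n)$ and $T=o(n^{1/5})$. There is a language $\mathcal L_T\subseteq\{0,1\}^*$ such that the following holds for every $\varepsilon=\varepsilon(n)\in[0,1/3]$, where*
$$t_\varepsilon=\min\{T\log(1/\varepsilon),\ n^{1/5}\}.$$

*(a) $\mathcal L_T\in\mathsf{BPCoT}_\varepsilon[t_\varepsilon,\mathsf{poly}(n)]$. The transformers never accept a negative instance. Their architecture and the constant in their step bound do not depend on $\varepsilon$.*

*(b) For every architecture there are $c_*>0$ and $n_0$, independent of $\varepsilon$, with the following property. Every transformer of that architecture that decides $\mathcal L_T$ with error at most $\varepsilon$ at a length $n\ge n_0$ takes at least $c_*t_\varepsilon$ steps in expectation on some input.*

In particular, error reduction changes its behavior at logarithmic length.

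**Corollary 3.1.** We have $\mathsf{BPCoT}[\log n,\mathsf{poly}(n)]=\mathsf{BPCoT}_0[1,\mathsf{poly}(n)]$. In contrast, if $T=\omega(\log n)$, $T=o(n^{1/5})$ and $\varepsilon(n)\to0$, then
$$\mathsf{BPCoT}_\varepsilon[T,\mathsf{poly}(n)]\subsetneq\mathsf{BPCoT}[T,\mathsf{poly}(n)].$$

*Proof.* The first claim combines $\mathsf{BPCoT}[\log n,\mathsf{poly}(n)]\subseteq\mathsf{AC}^0$ with Lemma 2.1. For the second, $t_{1/4}=O(T)$ and $t_\varepsilon=\omega(T)$. □

## 4 MATCHING BOUNDS FOR ERROR REDUCTION

### 4.1 THE LANGUAGE

**Parameters** Set
$$\ell=\lfloor\tfrac12\log n\rfloor,\qquad W=2^\ell,\qquad k=\min\{\lfloor T/\ell\rfloor,\lfloor\ell/3\rfloor\},\qquad m=\lceil T/(k\ell)\rceil .$$
Let $b$ be the largest power of two not exceeding $N/T$. Then
$$k\to\infty,\qquad b\to\infty,\qquad T\le mk\ell\le2T,\qquad N/2\le Tb\le N .$$
We identify $\{0,1\}^\ell$ linearly with the field $\mathbb G$ of $W$ elements.

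**Addresses** Call $U\subseteq[k]$ **$\theta$-sparse from $p$** if $|U\cap(p,p']|\le\theta(p'-p)$ whenever $p\le p'\le k$.

**Lemma 4.1.** There is a strictly lower triangular $M\in\mathbb G^{k\times k}$, computable in polynomial time, with the following property. Let $v\in\mathbb G^k$ be uniform, let $a=Mv$, and let $U\subseteq(p,k]$ be $1/2$-sparse from $p$. Conditioned on $v_1,\dots,v_p$, the pairs $(a_i,v_i)$ for $i\in U$ are independent and uniform in $\mathbb G^2$.

*Proof Sketch.* Sparsity matches each index in $U$ to an earlier index whose value is unknown. We choose $M$ so that all the corresponding minors are nonzero. See Appendix B. □

**Inputs** An input has $m$ **books**, each book has $b$ **chains**, and each chain has $k$ **links**. The set of links is $E=[m]\times[b]\times[k]$, and the **position** of the link $(c,j,i)$ is $i$. Every link owns a table of $W$ cells, indexed by $\mathbb G$. A cell has two fields: a **pointer** in $\mathbb G$ and a **label** of $bk\ell$ bits.

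Note that $|E|\le2N/\ell\le W^{2/5}\le N$. The tables occupy $O(N^2W)=O(n^{9/10})$ bits, and the rest of the input is ignored.

To *follow* a chain, do the following for $i=1,\dots,k$: compute $a_i=\sum_{i'<i}M_{ii'}v_{i'}$, and let $v_i$ be the pointer in cell $a_i$ of the $i$-th table. The **sum** of the chain is the XOR of the labels of these $k$ cells. The **record** of a book is the concatenation of the pointers read along all its chains, a string of $bk\ell$ bits. A chain is **good** if its sum equals the record of its book.

**Definition 4.1.** Let $\Phi$ be the circuit of Fact 2.2 on $b$ bits with thresholds $2/3$ and $3/4$. A book is **marked** if $\Phi$ accepts the indicator vector of its good chains. The language $\mathcal L_T$ contains the inputs with a marked book.

Membership is defined for every input. If $T$ is computable in polynomial time, then $\mathcal L_T\in\mathsf P$.

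### 4.2 UPPER BOUND

*Proof of Theorem 3.1(a).* A *trial* with index $j\in[b]$ prints the pointers along chain $j$ of every book. This takes $mk\ell\le2T$ steps. Each address bit is a parity of at most $k\ell=O(\log^2n)$ printed bits, so each step is in $\mathsf{AC}^0$.

After a trial, an $\mathsf{AC}^0$ circuit can test each book as follows.

1. Compute the sum $w$ of chain $j$ from the printed pointers.
2. Read $w$ as a proposed record and compute all the addresses it specifies. Check that each addressed cell contains the proposed pointer. By induction along each chain, this holds exactly when $w$ is the true record.
3. Use these addresses to compute all $b$ sums, compare them with $w$, and apply $\Phi$.

The test passes exactly when the book is marked and its chain $j$ is good. We accept if any test passes, so no negative instance is accepted.

More than $2/3$ of the chains of a marked book are good. Hence $\lceil\log_3(1/\varepsilon)\rceil$ trials with independent uniform indices give error at most $\varepsilon$. Sampling an index takes $\log b\le T$ steps. Alternatively, trying every index gives error zero in at most $2Tb+1=O(N)$ steps. Apply Lemma 2.1 to the shorter procedure. □

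### 4.3 LOWER BOUND

**Planting** Let $C$ be a constant, to be chosen in Lemma 4.3. Partition every chain into **segments** of between $C+1$ and $2C+1$ consecutive links. We draw three objects.

- A uniform background input $x$.
- An independent uniform value $v_e\in\mathbb G$ for every link $e$. These values define addresses $a_e$, through $a=Mv$ in each chain. They also define a planted record for each book.
- A replacement label $z_e$ for every link $e$. Independently for each segment, these labels are uniform subject to one constraint. Their XOR, together with the labels of $x$ at the cells $a_e$ in the rest of the chain, must equal the planted record of the book.

Any collection of labels $z_e$ that omits a link from every segment is uniform and independent of $(x,v)$.

Give each link $e$ two **switches**. The first overwrites the pointer of cell $a_e$ in its table with $v_e$. The second overwrites the label of that cell with $z_e$. Write $X(\sigma)$ for the input obtained from $x$ under the setting $\sigma\in(\{0,1\}^2)^E$.

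Let $X^-$ be the input in which every link is set to $(1,0)$. Its records are the planted ones, and its sums are uniform and independent of them. Therefore
$$\Pr[X^-\in\mathcal L_T]\le mb\,2^{-bk\ell}=o(1).$$
On the other hand, changing one whole segment of a chain from $(1,0)$ to $(1,1)$ makes that chain good.

**Dependence on switches** Let $K,U\subseteq E$ be disjoint. Hold the links of $K$ at $(1,0)$ and those outside $K\cup U$ at $(0,0)$, and let the switches of $U$ vary. A set $\Gamma$ of gates **covers $U$ over $K$** if, for every $e\in U$, some gate in $\Gamma$ then depends on the switches of $e$.

Let $\varphi(\Gamma,K,U)$ be the probability of covering when the triples $(a_e,v_e,z_e)$, $e\in U$, are replaced by independent uniform ones. It is a function of $x$ and $(a_e,v_e)_{e\in K}$.

**Lemma 4.2.** Fix $K$, a nonempty $U$ and $\Gamma$. Suppose that $U$ and $\Gamma$ have constant size and that the gates belong to a circuit of constant depth and polynomial size. Then
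$$\Pr\big[\varphi(\Gamma,K,U)>W^{-|U|/2}\big]\le W^{-N/20}.$$

*Proof Sketch.* After a random restriction the gates are computed by a shallow decision tree, which covers few tuples of cells. A high moment of this count gives the tail bound. The complete proof is in Appendix C. □

The next lemma is the core of the argument. It says that $h$ bits of advice allow a circuit to constrain only $O(1+h/\log n)$ links beyond the beginnings of the chains.

**Lemma 4.3.** For every constant depth bound and polynomial size bound, there are constants $C$ and $k_0$ such that the following holds. Let $\mathcal A$ be a fixed collection of at most $2^h$ such circuits, with $h=O(N)$. With probability $1-o(1)$ over $(x,v,z)$, uniformly in $\mathcal A$, every $A\in\mathcal A$ has a set $K\subseteq E$ such that:

1. $K$ has $O(1+h/\log n)$ links at positions greater than $k_0$.
2. $A(X(\sigma))=A(X^-)$ whenever $\sigma$ sets every link of $K$ to $(1,0)$.

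*Proof Sketch.* We go through the circuit one layer at a time, revealing links so that each gate depends on only constantly many unrevealed ones. Each layer may advance every chain by a constant number of positions. A gate that depends on many links further ahead has predicted their addresses. By Lemmas 4.1 and 4.2, each such event costs a factor $W$ in probability, so $2^h$ circuits can account for only $O(1+h/\log n)$ of them. The complete proof is in Appendix D. □

*Proof of Theorem 3.1(b).* Suppose that $\mathsf{TF}$ has error at most $\varepsilon$ and takes at most $t$ steps in expectation on every input. We may assume $t\le N$. Take $C$ and $k_0$ from Lemma 4.3 for the circuits of Fact 2.1. Call a segment *late* if all its positions exceed $k_0$. Every chain has $\Omega(k)$ late segments.

We obtain an input $X^+$ from $X^-$ as follows. Choose a book uniformly, and select each of its chains independently with probability $7/8$. In every selected chain, choose a late segment uniformly and set its links to $(1,1)$. All selected chains become good, so $X^+\in\mathcal L_T$ unless fewer than $3b/4$ chains are selected. By Hoeffding's inequality,
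$$\Pr[\mathsf{TF}\text{ rejects }X^+]\le\varepsilon+\exp(-b/32).\tag{1}$$

By Markov's inequality, $\mathsf{TF}$ rejects $X^-$ within $12t$ steps with probability at least $2/3-1/12-o(1)$. Fix the seeds, and let $\mathcal A$ contain the circuits of Fact 2.1 for all rejecting transcripts of length at most $12t$. Lemma 4.3 applies with $h=O(t)$.

Now fix $(x,v,z)$ for which the lemma's conclusion holds and some $A\in\mathcal A$ has $A(X^-)=1$. Let $K$ be the set given for $A$. Let $f_{c,j}$ be the fraction of late segments of chain $(c,j)$ that meet $K$. Since $mk\ell\ge T$,
$$\mu:=\frac1m\sum_{c,j}f_{c,j}=O\Big(\frac{1+t/\log n}{mk}\Big)=O\Big(\frac1k+\frac tT\Big).$$
The segments chosen for $X^+$ all avoid $K$ with probability
$$\frac1m\sum_c\prod_j\Big(1-\frac78f_{c,j}\Big)\ \ge\ \frac1m\sum_c8^{-\sum_jf_{c,j}}\ \ge\ 8^{-\mu}.$$
Both inequalities use the convexity of $f\mapsto8^{-f}$. When the segments avoid $K$, we have $A(X^+)=1$, so $\mathsf{TF}$ rejects $X^+$.

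Average over $(x,v,z)$ and the seeds, and recall that $k\to\infty$. For a constant $\beta$ depending only on the architecture,
$$\Pr[\mathsf{TF}\text{ rejects }X^+]\ge\Big(\frac7{12}-o(1)\Big)2^{-\beta t/T}\ge\frac12\,2^{-\beta t/T}.\tag{2}$$
Combining (1) and (2), and using $\varepsilon\le1/3$ and $b\to\infty$, gives
$$\frac{\beta t}{T}\ge\log\frac1{2\varepsilon+2\exp(-b/32)}=\Omega\big(\min\{\log(1/\varepsilon),b\}\big).$$
Since $Tb\ge N/2$, the theorem follows. □

## 5 CONSEQUENCES FOR CoT VERSUS BPCoT

Fact 2.1 also holds for argmax decoding, and the zero-error procedure of Section 4.2 uses no coins. The case $\varepsilon=0$ therefore compares the two decoding rules.

**Corollary 5.1.** If $T=\omega(\log n)$ and $T'=o(n^{1/5})$, then $\mathsf{BPCoT}[T,\mathsf{poly}(n)]\not\subseteq\mathsf{CoT}[T',\mathsf{poly}(n)]$.

*Proof.* Apply Theorem 3.1 with the budget $\min\{T,\log^2n\}$. □

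### 5.1 RESTRICTING THE NUMBER OF SAMPLED TOKENS

Say that a transformer **uses $r$ coins** if its first $r$ tokens are independent fair bits and every later distribution is concentrated on one token.

**Theorem 5.1.** *Let $T$ be as in Theorem 3.1, let $r=O(\log n)$, and let $\varepsilon\in[0,1/3]$. For constant-depth, constant-precision transformers of polynomial embedding size that use $r$ coins, the worst-case number of steps needed to decide $\mathcal L_T$ with error $\varepsilon$ is*
$$\Theta\Big(\min\Big\{T\log\frac1\varepsilon+\frac{n^{1/5}}{1+\varepsilon2^r},\ n^{1/5}\Big\}\Big).$$
*The constant in the lower bound depends on the architecture.*

*Proof.* Put $Q=\lfloor\varepsilon2^r\rfloor+1$. On each input, at most $Q-1$ coin sequences give the wrong answer. Fix $\max\{1,3(Q-1)\}\le2^r$ distinct sequences. At least $2/3$ of them are correct on every input. By Fact 2.2 and Lemma 2.1, running them all converts a $t$-step transformer into an error-free one with $O(Qt)$ steps. Theorem 3.1(b) gives $t=\Omega(N/Q)$, and it also gives $t=\Omega(t_\varepsilon)$ directly. Together these prove the lower bound.

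We already know that $O(N)$ steps suffice, so for the upper bound let $\varepsilon>0$. We use the standard random construction of a disperser (Radhakrishnan & Ta-Shma, 2000). Assign to each coin sequence a list of
$$\rho=\lceil\log_3(3/\varepsilon)+b/Q\rceil$$
independent uniform indices in $[b]$. The probability that some set of at least $2b/3$ indices is missed by $Q$ lists is at most
$$2^b\binom{2^r}{Q}3^{-\rho Q}\le2^b(3/\varepsilon)^Q3^{-\rho Q}<1 .$$
Fix an assignment for which this does not happen. It is a table of polynomial size. Performing the trials in the sampled list gives error at most $(Q-1)/2^r\le\varepsilon$ in at most $r+2T\rho+1$ steps. □

## 6 CONCLUSIONS

For constant-depth, constant-precision transformers of polynomial embedding size, error can be removed for free from chains of logarithmic length. For every superlogarithmic budget $T=o(n^{1/5})$, there is a language on which each bit of confidence costs $\Theta(T)$ steps, up to a total of $\Theta(n^{1/5})$. In this range, error reduction by repetition is optimal up to a constant factor.

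Our language was designed for the separation, and we make no claim about tasks met in practice. Its upper bound uses polynomial embedding size to check the certificate. We do not know whether the same trade-off occurs when the upper bound must use logarithmic embedding size. It also remains open whether the tight trade-off can be continued from $n^{1/5}$ to nearly $n$ steps, and whether its constant can be made independent of the depth.

## A SIMULATING CIRCUIT PROCEDURES BY TRANSFORMERS

We prove Lemma 2.1 with $\Sigma=\{0,1,q_{accept},q_{reject}\}$ and the format $\mathbb F_{2,2}$. Its largest number is $7.5$, its smallest positive number is $1/16$, and it contains every power of two in between. New values are written to coordinates that were initially zero, and unused sublayers have zero output.

**Copying the tape** The token embedding records whether the token is 1, and the position embedding is one-hot in $n+t$ coordinates. A feed-forward layer multiplies this one-hot vector by the token bit, using $y\wedge y'=\mathrm{relu}(y+y'-1)$.

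An attention layer with all scores zero takes the resulting vectors as values. Its rounded denominator lies in $[1,7.5]$, so every visible position has weight at least $1/16$. Different positions use different coordinates. Hence output coordinate $i$ is at least $1/16$ if position $i$ is visible and holds a 1, and is zero otherwise. Four layers of the form $y\leftarrow y+\mathrm{relu}(y)$ raise every nonzero coordinate to at least 1.

**Evaluating the circuits** A single constant-depth, polynomial-size circuit takes the tape and the one-hot current position, and marks the tokens that are forbidden in the next step. Write it with NOR gates. On inputs that are zero or at least 1, the expression $\mathrm{relu}(1-\sum_iy_i)$ computes NOR exactly, because rounding is monotone. Each level of the circuit thus takes one feed-forward layer.

**Selecting the token** Give forbidden tokens logit $-7.5$ and the others logit 0. Since $\exp(-7.5)$ rounds to zero, a single permitted token has probability 1, and two permitted tokens have probability $1/2$ each. □

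## B CONSTRUCTION OF THE ADDRESS MATRIX

We prove Lemma 4.1. Call the minor with rows $i_1<\dots<i_u$ and columns $j_1<\dots<j_u$ *proper* if $j_y<i_y$ for every $y$. We choose the entries below the diagonal row by row, from left to right, so that every proper minor is nonzero.

The last entry chosen in a proper minor is $M_{i_uj_u}$. The minor is an affine function of this entry. Its slope is 1 if $u=1$, and is otherwise a proper minor completed earlier. Each minor therefore excludes one value. There are at most $4^k<W$ minors, so a permitted value exists and can be found in polynomial time.

Let $U=\{i_1<\dots<i_u\}$ be as in the lemma, and let $j_1<j_2<\cdots$ enumerate $(p,k]\setminus U$. The interval $(p,i_y]$ contains $y$ elements of $U$, and so it contains at least $y$ other elements. Thus $j_y<i_y$, and the minor with rows $U$ and columns $j_1,\dots,j_u$ is nonzero.

Condition on all coordinates of $v$ except $v_{j_1},\dots,v_{j_u}$. Then $(a_i)_{i\in U}$ is uniform. The conditioning includes $v_1,\dots,v_p$ and $(v_i)_{i\in U}$, which are themselves independent and uniform. The lemma follows. □

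## C DEPENDENCE ON RANDOM CELLS

We prove Lemma 4.2. Fix $(a_e,v_e)_{e\in K}$, which is independent of $x$, and hard-wire the corresponding pointers into the gates. These pointers lie outside the tables of $U$. Put $u=|U|$ and $q=1/(2\kappa)$, with $\kappa$ from Fact 2.3.

**A coupling** Draw independent uniform inputs $x^0,x^1$. Give each field of each cell a selector bit, which decides whether the field is read from $x^0$ or from $x^1$. Once $x^0,x^1$ are fixed, every input bit is a constant or a literal in the selectors.

Apply an independent $q$-random restriction to the selectors. Let $x$ be the input obtained by setting the free selectors to zero, and let $y$ take the opposite choice in every field. For every fixed restriction, $x$ and $y$ are independent and uniform. Hence $x$, $y$ and the restriction are mutually independent.

Call a cell *alive* if both its selectors are free. Let $Y$ count the tuples of alive cells, one from each table of $U$, for which $\Gamma$ covers $U$ when the replacement contents are taken from $y$. By independence,
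$$\mathbb E[Y\mid x]=(q^2W)^u\,\varphi(\Gamma,K,U).\tag{3}$$

**Counting tuples** Run optimal decision trees for the restricted gates one after another. This gives a tree that computes all of them, of depth at most the sum $H$ of their depths. We claim that
$$Y\le(4^uH)^u.\tag{4}$$

Take a counted tuple and a proper subset $V$ of its cells. There must be an assignment of the free selectors, supported on $V$, on which the tree queries a cell of the tuple outside $V$. Otherwise, every assignment supported on the tuple would follow the same branch as its restriction to $V$, and no gate would depend on the remaining cells.

There are at most $4^u$ assignments supported on $V$, and each causes at most $H$ queries. Starting from $V=\emptyset$, we can therefore list the cells of the tuple with at most $4^uH$ choices at each step. This proves (4).

**Moments** By Fact 2.3, each of the constantly many depths is at least $i$ with probability at most $2^{-i}$. Hence $\|H\|_\nu=O(\nu)$ for all $\nu\ge1$, where $\|\cdot\|_\nu$ is the $L^\nu$ norm. Take $\nu=N$. Equations (3) and (4), together with conditional Jensen's inequality, give
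$$\|\varphi\|_\nu\le\frac{\|Y\|_\nu}{(q^2W)^u}\le\Big(\frac{4^u\|H\|_{u\nu}}{q^2W}\Big)^u\le W^{-11u/20}.$$
The last step uses $N=O(W^{2/5})$ and $1/q=(\log n)^{O(1)}$. By Markov's inequality,
$$\Pr[\varphi>W^{-u/2}]\le W^{-u\nu/20}\le W^{-N/20}.\qquad\square$$

## D THE REVEALING PROCESS

We prove Lemma 4.3.

### D.1 CONSTANTS

Replace each gate by a tree of gates of fan-in at most $W^{1/20}$. The circuits still have depth at most a constant $D$ and size at most some $S=n^{O(1)}$. We regard literals and constants as gates of depth zero.

Choose a constant integer $r_0$ with $S\le W^{r_0/20-2}$, and define
$$c_0=1,\qquad c_{i+1}=(c_i+1)r_0,\qquad C=r_0+c_D,$$
$$R=\sum_{i<D}(c_i+1),\qquad k_0=4CR .$$

### D.2 THE PROCESS

Fix $A\in\mathcal A$. For every chain we keep a number $p\in\{0,\dots,k\}$ and a set $F\subseteq[k]$, initially $0$ and $\emptyset$. Its **revealed** links are those at the positions $[p]\cup F$, and its **window** is $(p,\min\{k,p+4C\}]$. Let $K$ be the set of revealed links in all chains.

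To *normalize* a chain, replace $p$ by the least maximizer of $|F\cap[p']|-p'/4$ over $p\le p'\le k$. Afterwards, $F$ is $1/4$-sparse from $p$. Moreover, if $p$ moves to $p'$, then
$$p'-p\le4\,|F\cap(p,p']|.\tag{5}$$

A **candidate** is a triple $(g,\Gamma,U)$ in which:

- $g$ is a gate of $A$, and $\Gamma$ is a set of at most $r_0$ of its children;
- $U$ is a set of unrevealed links outside all windows, with $r_0\le|U|\le C$.

A candidate is a **witness** if $\Gamma$ covers $U$ over $K$. The process has $R$ rounds, each with two parts.

1. While a witness exists, take the first one in a fixed order. Add every segment that meets its set $U$ to the set $F$ of the corresponding chain, and normalize.
2. In every chain, replace $p$ by $\min\{k,p+4C\}$, and normalize.

The first part terminates because each witness reveals a new link.

### D.3 THE OUTPUT DEPENDS ON FEW UNREVEALED LINKS

Hold $K$ at $(1,0)$ and let all other switches vary. Let $\mathrm{Rel}(g)$ be the set of links on which $g$ then depends. This set can only shrink as $K$ grows, and it is contained in the union of the corresponding sets for the children of $g$.

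Divide the rounds into phases $i=0,\dots,D-1$, where phase $i$ has $c_i+1$ rounds. We claim that, after $i$ phases, every gate of depth at most $i$ satisfies $|\mathrm{Rel}(g)|\le c_i$. For $i=0$ this holds because a literal reads at most one table.

Assume the claim for $i$, and let $g$ have depth $i+1$. Consider a round of phase $i$ at the end of its first part. Call a child $\gamma$ of $g$ *clear* if $\mathrm{Rel}(\gamma)$ meets no window.

The sets $\mathrm{Rel}(\gamma)$ of the clear children contain fewer than $r_0$ links in total. To see this, suppose otherwise. Select clear children one at a time, each contributing a new link, until the union $U$ of their sets has at least $r_0$ elements. We select at most $r_0$ children, and $|U|<r_0+c_i\le C$. These children depend on no unrevealed link outside $U$, so setting those links to $(0,0)$ does not affect them. They therefore cover $U$ and form a witness, contrary to the termination of the first part.

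Every child is clear in some round of the phase. Indeed, in a round where it is not clear, the second part reveals one of its relevant links, and it began with at most $c_i$ of them.

At the end of the phase, $\mathrm{Rel}(g)$ is thus contained in a union of $c_i+1$ sets of size less than $r_0$. This proves the claim. In particular, the output gate finally has at most $c_D$ relevant links.

### D.4 THE PROCESS USES FEW WITNESSES

Let $\mathcal T$ be the event that $\varphi(\Gamma,K,U)\le W^{-|U|/2}$ simultaneously for every circuit in $\mathcal A$, every set $\Gamma$ of at most $r_0$ of its gates, and all disjoint $K,U\subseteq E$ with $1\le|U|\le C$. There are at most $2^h2^{|E|}n^{O(1)}=2^{O(N)}$ conditions. By Lemma 4.2,
$$\Pr[\text{not }\mathcal T]\le2^{O(N)}W^{-N/20}=o(1).$$

Fix $A$ and an integer $s$. A *history* is a sequence of $s$ triples $(g_i,\Gamma_i,U_i)$, tagged with nondecreasing round numbers, such that each triple is a candidate in the state determined by its tag and the earlier tagged triples. Let $K_i$ be the revealed set in that state. For a fixed history, the sets $K_i$ do not depend on $(x,v,z)$.

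Let $\mathcal E_i$ be the event that $\Gamma_i$ covers $U_i$ over $K_i$ and that $\varphi(\Gamma_i,K_i,U_i)\le W^{-|U_i|/2}$. Condition on
$$x,\qquad(a_e,v_e)_{e\in K_i},\qquad(z_e)_{e\in U_1\cup\dots\cup U_{i-1}}.$$
These data determine $\mathcal E_1,\dots,\mathcal E_{i-1}$ and $\varphi(\Gamma_i,K_i,U_i)$. We check that the triples $(a_e,v_e,z_e)$ for $e\in U_i$ remain independent and uniform.

*Addresses and pointers.* In any one chain, $U_i$ has at most $C$ positions, all greater than $p+4C$. It is therefore $1/4$-sparse from $p$. Since $F$ is also $1/4$-sparse from $p$, their union is $1/2$-sparse from $p$. Apply Lemma 4.1 to the part of this union beyond $p$. Different chains are independent of each other and of $x$.

*Labels.* A segment is revealed completely when a witness first meets it. Hence each segment meets at most one of $U_1,\dots,U_i$, in at most $C$ links. Segments have more than $C$ links, so all the labels $z_e$ involved are jointly uniform and independent of $(x,v)$.

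It follows that
$$\Pr[\mathcal E_1\cap\dots\cap\mathcal E_s]\le\prod_{i=1}^sW^{-|U_i|/2}.$$
Given any partial history, the sum of $W^{-|U|/2}$ over all choices of the next tagged triple is at most
$$R\,S\,(W^{1/20}+1)^{r_0}\sum_{u=r_0}^{C}|E|^uW^{-u/2}=O\big(SW^{-r_0/20}\big)\le\frac1W,$$
where we used $|E|\le W^{2/5}$. Summing over histories, the probability that $\mathcal T$ holds and the process for $A$ uses at least $s$ witnesses is at most $W^{-s}$.

Take $s=\lceil h/\ell\rceil+1$. By a union bound over $\mathcal A$, with probability $1-o(1)$ every circuit uses fewer than $s$ witnesses.

### D.5 COMPLETING THE PROOF

On this event, the sets $F$ have total size at most $sC(2C+1)$. In each chain, the second parts of the rounds increase $p$ by at most $k_0$ in total, apart from normalization. Normalizations traverse disjoint intervals, so by (5) they increase $p$ by at most $4|F|$ in total. Each chain therefore has at most $5|F|$ revealed links at positions greater than $k_0$.

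Finally, add to $K$ the at most $c_D$ links relevant to the output gate. The resulting set has $O(s)=O(1+h/\log n)$ links at positions greater than $k_0$. With $K$ held at $(1,0)$, the output is independent of all other switches, so it equals $A(X^-)$. □
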